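# Implicit Bias of Gradient Descent for Logistic Regression with Growing Stepsizes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Braverman and Lee (2023) proved that gradient descent (GD) with *any* constant stepsize minimizes the logistic loss on linearly separable data and converges to the max-margin direction. This paper determines how far their theorem extends when the stepsizes grow. Let $(\eta_t)$ be nondecreasing with $\eta_{t+1}/\eta_t\to1$. We prove that their conclusions hold on every separable dataset in $\mathbb R^d$ if and only if $\liminf_t t^{-1/(d-1)}\log\eta_t=0$. For every such schedule that violates this condition, we construct a non-degenerate dataset of $d+1$ samples on which GD, started from zero, never stabilizes. Its risk is unbounded, its direction has no limit, and its normalized margin is asymptotically nonpositive. Thus polynomial growth is always safe, while $\eta_t=\exp(\alpha\sqrt t)$ fails in three dimensions for every $\alpha>0$. The same exponent governs the exponential loss with a constant stepsize: either GD converges or its norm grows at least as fast as $\exp(ct^{1/(d-1)})$, and this speed is attained.

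## 1 Introduction

The classical analysis of *gradient descent* (GD) requires a stepsize small enough that every step lowers the objective. Practical training often breaks this requirement and runs at the *edge of stability* (EoS), where the risk oscillates (Cohen et al., 2021). For logistic regression on separable data, the requirement turns out to be unnecessary.

**Theorem** (Wu et al., 2023, simplified version). *On linearly separable, non-degenerate data, GD with any constant stepsize drives the logistic risk to zero. The iterates converge in direction to the max-margin classifier, and their orthogonal component converges to the minimizer of an explicit potential.*

Wu et al. also show that GD can diverge under the exponential loss. They attribute the difference to the bounded gradient of the logistic loss.

Since every constant stepsize works, and larger ones give smaller risk in the long run (Wu et al., 2024), it is natural to let the stepsize tend to infinity. If consecutive stepsizes have ratio tending to one, then the schedule is asymptotically constant on every window of fixed length. One might expect the theorem to survive, which raises the following question.

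> *How fast can the stepsizes grow before GD stops converging on some separable dataset?*

**Contributions.** We show that in dimension $d$ the threshold is $\eta_t=\exp(\Theta(t^{1/(d-1)}))$. Our main result is the lower bound. Take *any* nondecreasing schedule with $\eta_{t+1}/\eta_t\to1$ that grows at least this fast. We construct one fixed dataset on which the logistic risk of GD is unbounded and the max-margin bias is lost. The dataset is a $d$-dimensional version of the two-sample example of Wu et al. (2023), with one extra sample.

We also obtain the following results.

1. A matching positive result. For every other nondecreasing schedule with $\eta_{t+1}/\eta_t\to1$, the conclusions of Wu et al. hold with $t$ replaced by $\sum_{s<t}\eta_s$. The schedule needs no knowledge of the margin, the sample size or the scale of the data.
2. The slowest possible divergence under the exponential loss with a constant stepsize. It has the same form, $\exp(\Theta(t^{1/(d-1)}))$.
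3. A method for building unstable GD trajectories of infinite length. We write down an exact orbit of a perceptron that may break ties freely, and prove that GD follows it forever.

## 2 Related Works

**Implicit bias.** Soudry et al. (2018) and Ji and Telgarsky (2018) established the max-margin bias for small stepsizes, and Wu et al. (2023) extended it to all constant stepsizes. Stepsizes that adapt to the current risk give faster convergence (Nacson et al., 2019; Ji and Telgarsky, 2021; Zhang et al., 2025). Our schedules are fixed in advance. In that setting, Kale et al. (2026) design a schedule of growth $\exp(\Theta(t^{1/3}))$ that uses the margin to keep the risk monotone. We ask which schedules work on all separable data.

**Edge of stability.** For a constant stepsize $\eta$, Wu et al. (2024) show that the oscillations end within $O(\eta)$ steps. Crawshaw and Liu (2026) remove the dependence on $\eta$ in the plane, and Gong and Li (2026) give a polylogarithmic bound in general.

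The closest work is by Wen et al. (2026). For fixed sample size $n$ and small fixed margin, they prove that the worst-case transition time is $\Theta((\log\eta)^{\min\{n,d\}-2})$. We use several ideas that appear there: an induction on rank that loses one logarithm per dimension, nested oscillations solved backward in time, and an extra sample that sets the first iterate. In all of these works GD eventually stabilizes. Section 4 compares the results.

**Perceptrons and billiards.** Tyurin (2024) relates GD with very large stepsizes to the batch perceptron. Our idealized orbit leaves a face of a cone along its normal and stops at another face. In billiards, this rule is known as the slap map (see Del Magno et al., 2014).

## 3 Preliminaries

Fix $d\ge2$. We absorb the labels into the features, so a dataset is a list of samples $x_1,\dots,x_n\in\mathbb R^d$.

**Assumption 1** (Linear separability). Some $w$ satisfies $\langle x_i,w\rangle>0$ for all $i$.

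The risk is $L(w):=\sum_i\ell(\langle x_i,w\rangle)$. Unless stated otherwise, $\ell(z)=\log(1+e^{-z})$ is the logistic loss. The exponential loss is $\ell(z)=e^{-z}$. We write $g:=-\ell'$ and study

$$w_{t+1}=w_t-\eta_t\nabla L(w_t)=w_t+\eta_t\sum_i g(\langle x_i,w_t\rangle)\,x_i. \tag{GD}$$

**Definition 1** (Regular schedules). A schedule $(\eta_t)_{t\ge0}$ is *regular* if it is positive, nondecreasing, and $\eta_{t+1}/\eta_t\to1$. We write $S_t:=\sum_{s<t}\eta_s$.

Examples are constants, $(t+1)^k$ for $k>0$, and $\exp(\alpha t^p)$ for $\alpha>0$ and $0<p<1$.

**Definition 2** (Margins and support vectors). Let $\gamma:=\max_{\|w\|=1}\min_i\langle x_i,w\rangle$, and let $w_*$ be the unique maximizer. Let $\mathcal S:=\{i:\langle x_i,w_*\rangle=\gamma\}$. Let $\bar w$ denote the projection of $w$ onto $w_*^\perp$.

**Assumption 2** (Non-degenerate data). The vectors $(x_i)_{i\in\mathcal S}$ span $\mathbb R^d$, and $w_*$ is a combination of all of them with strictly positive coefficients.

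Under this assumption, every nonzero $z\perp w_*$ has $\langle x_i,z\rangle<0$ for some $i\in\mathcal S$ (Wu et al., 2023, Lemma 3.1). Hence their potential

$$G(z):=\sum_{i\in\mathcal S}e^{-\langle x_i,z\rangle},\qquad z\in w_*^\perp,$$

is coercive and strictly convex.

We do not assume a bound on $\|x_i\|$. Multiplying all stepsizes by $\Lambda$ produces the same risks and directions as multiplying all samples by $\sqrt\Lambda$ and dividing the initialization by $\sqrt\Lambda$. A statement about all datasets is therefore a statement about datasets in the unit ball and all constant multiples of the schedule.

### 3.1 A Simplex Dataset

Let $1/d\le a<1/(d-1)$. The matrix $(1+a)I-a\mathbf 1\mathbf 1^\top$ is positive definite, so $\mathbb R^d$ has a basis of unit vectors $u_1,\dots,u_d$ with

$$\langle u_i,u_j\rangle=-a\qquad(i\ne j).$$

For $d=2$ this is, up to scaling, the dataset in Theorem 4.2 of Wu et al. (2023). We call $\langle u_i,p\rangle$ the $i$-th *height* of a point $p$. Put $U_k:=u_1+\dots+u_k$, and for $2\le k\le d$ put

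$$\kappa_k:=\frac a{1-(k-2)a},\qquad \lambda_k:=\frac1{(k-1)a\kappa_k},\qquad v_k:=u_k+\kappa_kU_{k-1}.$$

**Lemma 3.1** (Simplex geometry). *For $2\le k\le d$:*

- (A) *$v_k\perp u_1,\dots,u_{k-1}$, and $\langle u_k,v_k\rangle=\|v_k\|^2=1-1/\lambda_k$.*
- (B) *The point $sv_k+\kappa_kHU_{k-1}$ has $i$-th height $aH$ for $i<k$, and $k$-th height $((\lambda_k-1)s-H)/\lambda_k$. Adding $Hu_k$ to it gives $(s+H)v_k$.*
- (C) *$1/d\le\kappa_k<1$ and $1<\lambda_k\le d^2$. If $k<d$, then $\lambda_k-1\ge1-(k-1)a\ge1/d$.*
- (D) *As $a\uparrow1/(d-1)$, we have $\kappa_d\to1$, $\lambda_d\to1$ and $\|U_d\|\to0$.*

*Proof.* We have $\langle u_i,U_{k-1}\rangle=a/\kappa_k$ for $i<k$, and $\langle u_k,U_{k-1}\rangle=-1/(\kappa_k\lambda_k)$. These give (A) and (B). Part (C) follows from the range of $a$ and from $\lambda_k-1\ge1-1/\lambda_k$. Part (D) follows from the definitions and $\|U_d\|^2=d(1-(d-1)a)$. ∎

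## 4 Main Results

The proofs are in the appendices. We begin with the lower bound.

**Theorem 4.1** (Divergence under the logistic loss). *Let $(\eta_t)$ be a regular schedule with*

$$\liminf_{t\to\infty}\frac{\log\eta_t}{t^{1/(d-1)}}>0.$$

*For every sufficiently large $\Lambda$ there are $d+1$ samples in the unit ball of $\mathbb R^d$, satisfying Assumptions 1 and 2 with a margin independent of $\Lambda$, on which GD with $w_0=0$ and stepsizes $\Lambda\eta_t$ behaves as follows.*

- (A) *$L(w_t)\ge\Lambda\eta_t/6$ for infinitely many $t$. In particular, $\limsup_tL(w_t)=\infty$.*
- (B) *$\limsup_t\min_i\langle x_i,w_t\rangle/\|w_t\|\le0$.*
- (C) *$w_t/\|w_t\|$ does not converge.*

*After the samples are multiplied by $\sqrt\Lambda$, the same conclusions hold with the stepsizes $\eta_t$ themselves.*

Every other regular schedule converges.

**Theorem 4.2** (The implicit bias below the threshold). *Let $(\eta_t)$ be a regular schedule with*

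$$\liminf_{t\to\infty}\frac{\log\eta_t}{t^{1/(d-1)}}=0. \tag{1}$$

*For every dataset in $\mathbb R^d$ satisfying Assumption 1 and every $w_0$:*

- (A) *$L(w_t)$ is eventually decreasing, and $L(w_t)=\Theta(1/S_t)$.*
- (B) *$w_t/\|w_t\|\to w_*$.*
- (C) *If Assumption 2 also holds, then $\bar w_t\to\arg\min G$ and $\langle w_t,w_*\rangle=\log(S_t)/\gamma+O(1)$.*

*The implied constants may depend on the data, the schedule and $w_0$.*

**Corollary 4.3** (A sharp threshold). *For a regular schedule and $w_0=0$, the following are equivalent: GD minimizes the risk on every separable dataset in $\mathbb R^d$; GD converges to the max-margin direction on every such dataset; condition (1) holds.*

**Risk minimization.** Polynomial schedules of any degree work in every dimension. In dimension $d$, the schedule $\exp(t^p)$ with $0<p<1/(d-1)$ gives risk $O(\exp(-t^p))$ on every separable dataset. This range of exponents is optimal. A regular schedule that converges on all separable data in $\mathbb R^d$ satisfies (1). Since $S_t\le t\eta_t$, it cannot attain $O(\exp(-\alpha t^{1/(d-1)}))$ for any $\alpha>0$ on any of these datasets.

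**Knowledge of the margin.** Every regular schedule of growth $\exp(\Theta(t^{1/3}))$, the order used by Kale et al. (2026), fails on some dataset in $\mathbb R^4$. Such schedules therefore need information about the data, such as the margin.

**Comparison to Wen et al. (2026).** Their lower bound gives a long but finite transient on a dataset chosen for one constant stepsize. It does not say whether a fixed dataset can prevent convergence, since that requires controlling infinitely many unstable steps with finitely many parameters. Theorem 4.1 provides such a dataset and makes the risk unbounded.

The exponents also differ. When the horizon $T$ is known and $d\ge3$, they obtain risk $\exp(-\Omega(T^{1/(d-2)}))$ with a tuned constant stepsize. For a single regular schedule that must work on all data, the critical exponent is $1/(d-1)$.

**Geometric growth.** For $d=2$, every regular schedule satisfies (1). The threshold is then geometric growth, where failure is elementary.

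**Proposition 4.4.** *Let $d=2$, $\rho>1$ and $a>1/\rho$. For all sufficiently large $\Lambda$, GD on $(u_1,u_2)$ with stepsizes $\Lambda\rho^t$ satisfies $L(w_t)\to\infty$ for an open ball of initializations.*

**Exponential loss.** In the divergent example of Wu et al. (2023), the iterates grow like a tower of exponentials. Divergence can be far slower, and we determine how slow.

**Theorem 4.5** (The slowest divergence under the exponential loss). *Consider GD with a constant stepsize under the exponential loss.*

- (A) *For every separable dataset in $\mathbb R^d$ and every $w_0$, either conclusions (A)–(C) of Theorem 4.2 hold, or there is $c>0$ such that for all large $T$,*
$$\|w_T\|\ge\exp\big(cT^{1/(d-1)}\big)\quad\text{and}\quad\max_{t<T}L(w_t)\ge\exp\big(cT^{1/(d-1)}\big).$$
- (B) *For every sufficiently large stepsize there are $d+1$ samples in the unit ball of $\mathbb R^d$, satisfying Assumptions 1 and 2, such that from $w_0=0$ both $\log\|w_t\|$ and $\log L(w_t)$ are $\Theta(t^{1/(d-1)})$.*

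The two losses thus share their slow unstable orbits. A bounded gradient prevents the logistic loss from following such an orbit only when the stepsizes grow too slowly to keep up with it.

## 5 Techniques Overview

This section explains the ideas informally on the simplex dataset.

**Step 1: a perceptron with ties.** With stepsizes $\Lambda\eta_t$, the rescaled iterate $\omega_t=w_t/\Lambda$ moves by $\eta_t\sum_ig(\Lambda\langle u_i,\omega_t\rangle)u_i$. For large $\Lambda$, the coefficient of $u_i$ is about $0$ at positive height and about $\eta_t$ at negative height. Near height zero it takes every intermediate value. We first build a *skeleton* orbit in which the coefficients at height zero are chosen freely.

**Step 2: two samples give geometric growth.** Start on a face of the cone where all heights are nonnegative. Move along its normal to the other face, and repeat. For $d=2$, the norm grows by the factor $1/a^2$ every two steps.

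**Step 3: a third sample restarts the oscillation.** For $d=3$, start on the edge where the first two heights vanish, with third height $R$. Both samples are tied, so their oscillation may begin with amplitude as small as $\sqrt R$. It takes $\Theta(\log R)$ steps to reach the third face. One step along $u_3$ then returns exactly to the edge, with $R$ multiplied by $\lambda_3$. The $j$-th return takes $\Theta(j)$ steps, so $\log R=\Theta(\sqrt t)$. Nesting this construction gives $\log R=\Theta(t^{1/(d-1)})$, and a small margin makes the constant small.

**Step 4: risk spikes.** If the stepsizes grow faster than $R$, the skeleton can occasionally overshoot the last face by a distance of order $\eta_t$. The next step returns it exactly to the edge. Each overshoot gives a risk of order $\Lambda\eta_t$.

**Step 5: from the skeleton to GD.** The orbit is highly unstable forward in time. Backward in time, each step acts on errors almost as an orthogonal projection, and the product of these projections over one return is a strict contraction. The errors are polynomial in $j$, while the room for error is exponential in $j$. A fixed-point theorem then gives an exact orbit, together with the extra sample that launches it from zero.

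**Step 6: no unstable orbit is slower.** Suppose the step lengths stay bounded below. Whenever the samples that drive the updates have spanned a subspace, the iterate must have traveled a distance comparable to its distance from the intersection of their faces. Separability makes the motion one-directional, so this can happen only logarithmically often. Induction on the dimension gives $T\lesssim(\log\|w_T\|)^{d-1}$. For the logistic loss, we also have $\|w_T\|\lesssim\eta_T$.

## 6 Conclusion

Among regular schedules, the any-stepsize theorem for separable logistic regression in $\mathbb R^d$ extends exactly to those satisfying (1). The same threshold is the slowest speed of divergence under the exponential loss. Two questions remain open. The extra sample in our construction is finely tuned, and we do not know whether a regular schedule can fail on a set of datasets of positive measure. We also do not characterize schedules that are not regular.

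## References

- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- M. Crawshaw, M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- G. Del Magno, J. Lopes Dias, P. Duarte, J. P. Gaivão, D. Pinheiro. SRB measures for polygonal billiards with contracting reflection laws. *Comm. Math. Phys.* 329:687–723, 2014.
- X. Gong, A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- S. Kale, P. Manupriya, P. Marion, F. Bach, A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
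- M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.
- H. Wen, K. Wen, J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
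- R. Zhang, J. Wu, L. Lin, P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv preprint, 2025.

## Appendix A. The Behaviors of GD with Regular Stepsizes

### A.1 Notation Simplifications

In this appendix the loss is logistic or exponential, the schedule is regular, and Assumption 1 holds. By rescaling, assume $\|x_i\|\le1$. Both losses satisfy

$$\ell''\le g\le\ell\le e^{-z},\qquad g(z)\ge\tfrac12\min\{1,e^{-z}\},\qquad\lim_{z\to\infty}e^zg(z)=1. \tag{2}$$

Define

$$b_{t,i}:=\eta_tg(\langle x_i,w_t\rangle),\qquad B_t:=\sum_ib_{t,i},\qquad A_T:=\sum_{t<T}B_t.$$

Then $\gamma B_t\le\langle w_*,w_{t+1}-w_t\rangle\le\|w_{t+1}-w_t\|\le B_t$, and so

$$\gamma A_T-\|w_0\|\le\|w_T\|\le A_T+\|w_0\|. \tag{3}$$

Since every $B_t$ is positive, either $\liminf_tB_t=0$ or $\inf_tB_t>0$. We treat the two cases in turn. The positive constants $c,C$ do not depend on time and may change between lines.

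### A.2 The Stable Case

The next lemma adapts the stable-phase argument of Wu et al. (2024) and the margin argument of Nacson et al. (2019).

**Lemma A.1.** *If $\liminf_tB_t=0$, then conclusions (A)–(C) of Theorem 4.2 hold.*

*Proof.* Write $L_t:=L(w_t)$ and $Y_t:=\eta_tL_t\ge B_t$.

**Step 1: the risk.** If $B_t<\eta_0/2$, then (2) shows that all margins $\langle x_i,w_t\rangle$ are positive and that $Y_t\le2B_t$. Hence $\liminf_tY_t=0$. Since $\nabla^2\log L\preceq\nabla^2L/L\preceq I$,

$$\log L_t-\log L_{t+1}\ge(1-Y_t/2)\,\eta_t\|\nabla L(w_t)\|^2/L_t. \tag{4}$$

Fix $0<\delta<\min\{1,\eta_0\}/2$, and suppose that $Y_t\le\delta$. Then $\|\nabla L(w_t)\|\ge\gamma B_t/\eta_t\ge\gamma L_t/2$, so (4) gives

$$L_{t+1}\le L_te^{-\gamma^2Y_t/8}. \tag{5}$$

The function $ye^{-\gamma^2y/8}$ increases on $[0,1]$. Therefore $Y_{t+1}\le(\eta_{t+1}/\eta_t)\,\delta e^{-\gamma^2\delta/8}$, which is at most $\delta$ for large $t$. As $\delta$ is arbitrary, $Y_t\to0$.

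By convexity and $\|\nabla L\|\le L$, we also have $L_{t+1}\ge L_t(1-Y_t)$. Together with (5), this gives for large $t$

$$\gamma^2\eta_t/8\le1/L_{t+1}-1/L_t\le2\eta_t.$$

Summing proves (A).

**Step 2: the direction.** All margins now tend to infinity, so $B_t/Y_t\to1$. By (4),

$$\log L_t-\log L_{t+1}\ge(\gamma-o(1))\|w_{t+1}-w_t\|.$$

Summing gives $\|w_t\|\le(1+o(1))\log(1/L_t)/\gamma$. By (2), every margin is eventually at least $\log(1/L_t)-\log2$. So the normalized margin tends to $\gamma$, and (B) follows from the uniqueness of $w_*$.

**Step 3: the orthogonal component.** By (B), $\langle x_j-x_i,w_t\rangle\to\infty$ for $i\in\mathcal S$ and $j\notin\mathcal S$. By (2), the ratio $b_{t,i}/B_t$ therefore equals $e^{-\langle x_i,\bar w_t\rangle}/G(\bar w_t)+o(1)$ for $i\in\mathcal S$, and is $o(1)$ otherwise. With $F:=\log G$, this means

$$\bar w_{t+1}=\bar w_t-B_t\big(\nabla F(\bar w_t)+o(1)\big).$$

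Here $B_t\to0$, and $\sum_tB_t=\infty$ by (3). Under Assumption 2, $F$ is convex, coercive, $1$-Lipschitz and $1$-smooth, with a unique minimizer.

Fix $\delta>0$. Convexity and coercivity give $\|\nabla F\|\ge c>0$ on $\{F\ge\min F+\delta\}$. For large $t$, a step from this set lowers $F$ by at least $c^2B_t/2$, and no step raises $F$ by more than $\delta$. Hence eventually $F(\bar w_t)\le\min F+2\delta$, and so $\bar w_t\to\arg\min G$.

Finally, since $\bar w_t$ is bounded, $L_t=\Theta(e^{-\gamma\langle w_t,w_*\rangle})$. Combining this with (A) completes (C). ∎

### A.3 The Unstable Case

Now suppose that $\varepsilon:=\inf_tB_t>0$. Define the shifted margins $\psi_i(t):=\langle x_i,w_t\rangle-\log\eta_t$. By (2), $b_{t,i}\le e^{-\psi_i(t)}$.

**Lemma A.2.** *For the logistic loss, $A_T\le C\eta_T$ and $\|w_T\|\le C\eta_T$.*

*Proof.* We use the argument of Novikoff (1962). Since $b_{t,i}\psi_i(t)\le1$ and $\varepsilon\le B_t\le n\eta_t$,

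$$\|w_{t+1}\|^2-\|w_t\|^2\le2B_t\log\eta_t+2n+B_t^2\le C\eta_tB_t.$$

Hence $\|w_T\|^2\le\|w_0\|^2+C\eta_TA_T$. Both claims follow from (3) and $\eta_T\ge\eta_0$. ∎

**Lemma A.3.** *For both losses, $T\le C(\log A_T)^{d-1}$ for all large $T$.*

*Proof.* **Step 1: active samples.** Call $i$ *active* at time $t$ if $b_{t,i}\ge\gamma B_t/(4n)$. Some sample is active at every time. An active sample satisfies

$$-CB_t\le\psi_i(t)\le\log\frac{4n}{\gamma\varepsilon}. \tag{6}$$

The upper bound follows from $b_{t,i}\le e^{-\psi_i(t)}$. For the lower bound, suppose first that the loss is exponential or that $\langle x_i,w_t\rangle\ge0$. Then $-\psi_i(t)\le\log(2b_{t,i})\le2B_t$. In the remaining case $B_t\ge\eta_t/2$, and $-\psi_i(t)\le C\eta_t$ by Lemma A.2.

Let $V$ be a subspace spanned by samples, and let $w_V$ be the projection of $w_*$ onto $V$. A *$V$-interval* is a set of consecutive times at which all active samples lie in $V$. The inactive samples have total weight at most $\gamma B_t/4$. So on a $V$-interval,

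$$\langle w_V,w_{t+1}-w_t\rangle\ge\gamma(1-\gamma/4)B_t-\gamma B_t/4\ge\gamma B_t/2. \tag{7}$$

For each basis $E$ of $V$ consisting of samples, write $w_V=\sum_{i\in E}c_ix_i$ and define

$$\phi_E(t):=\sum_{i\in E}c_i\psi_i(t)=\langle w_V,w_t\rangle-\Big(\sum_{i\in E}c_i\Big)\log\eta_t.$$

There are finitely many pairs $(V,E)$. Also $B_t\ge\varepsilon$ and $\log(\eta_{t+1}/\eta_t)\to0$. So we may fix $t_0$ such that for $t\ge t_0$ we have $\log(\eta_{t+1}/\eta_t)\le\gamma^2B_t/4$ and, on every $V$-interval,

$$\phi_E(t+1)-\phi_E(t)\ge\gamma B_t/4. \tag{8}$$

In particular, $|\psi_i(t+1)-\psi_i(t)|\le2B_t$ for all $i$ and all $t\ge t_0$.

Let $D_k$ be the largest length of a $V$-interval inside $[t_0,T)$ with $\dim V\le k$.

**Step 2: $D_1\le C$.** Let $V$ be a line, and consider a $V$-interval that starts at $s\ge t_0$. Each $x_i\in V$ is a multiple of $w_V$ with factor at least $\gamma$. By (7), at each step $\langle x_i,w_t\rangle$ increases by at least $\gamma^2B_t/2$, and $\psi_i$ increases by at least $\gamma^2B_t/4$.

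Unless the interval ends first, within $C$ steps we reach a time at which $B_t\ge e^{-\psi_i(t)}/2$. For the exponential loss this always holds. For the logistic loss it holds once $\langle x_i,w_t\rangle\ge0$. This margin starts above $-C\eta_s$ by Lemma A.2, and it gains at least $\gamma^2\eta_s/4$ per step while negative.

One step later, $\psi_i\ge\min_y(y+\gamma^2e^{-y}/8)\ge-C$. From then on, $\psi_i$ gains at least $\gamma^2\varepsilon/4$ per step. After $C$ more steps, (6) shows that no sample in $V$ can be active. So the interval has ended.

**Step 3: $D_k\le C(D_{k-1}+1)\log A_T$.** Take a $V$-interval in $[t_0,T)$ with $\dim V=k\ge2$. Cut it into consecutive blocks, ending each block as soon as the samples active in it span $V$. Every block, including a possibly incomplete last one, has length at most $D_{k-1}+1$. Label each complete block by a basis $E$ chosen among its active samples.

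Consider a complete block $[s,s')$ with label $E$, and let $W:=A_{s'}-A_s\ge\varepsilon$. Each $i\in E$ is active at some time in the block. So (6) and the bound on the increments of $\psi_i$ give $|\psi_i(s)|\le CW$. Thus $1+|\phi_E(s)|\le CW$, and by (8),

$$\phi_E(s')\ge\phi_E(s)+c\,(1+|\phi_E(s)|)\qquad\text{for a constant }c\in(0,1].$$

Let $\Phi(y):=\int_0^y(1+|z|)^{-1}dz$. The last display shows that $\Phi(\phi_E)$ gains at least $c/2$ on every block labeled $E$. By (8), it never decreases on the interval. Moreover, $|\phi_E(t)|\le CA_T$ for $t_0\le t\le T$, so $|\Phi(\phi_E)|\le C\log A_T$ for large $T$. Each of the finitely many labels is therefore used at most $C\log A_T$ times, which proves the recursion.

Finally, take $V$ to be the span of all samples. Then $T-t_0\le D_d\le C(\log A_T)^{d-1}$. ∎

## Appendix B. An Orbit That Never Stabilizes

We use the notation of Section 3.1, and write $[k]:=\{1,\dots,k\}$.

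### B.1 Slow Moves

**Definition 3** (Bounces). Let $\emptyset\ne I\subseteq[d]$. A step from $p$ to $p+\sum_{i\in I}\beta_iu_i$ is a *bounce* with *support* $I$ and *gap* $\delta>0$ if

$$\langle u_i,p\rangle=0\ \text{ and }\ \beta_i\ge\delta\quad(i\in I),\qquad\quad\langle u_i,p\rangle\ge\delta\quad(i\notin I).$$

For an integer $m\ge1$, let $N_1(m):=1$ and $N_k(m):=1+m(N_{k-1}(m)+1)$. Then $m^{k-1}\le N_k(m)\le(3m)^{k-1}$.

**Lemma B.1.** *Let $1\le k<d$ and $\beta>0$. Suppose that $\langle u_i,p\rangle=0$ for $i\le k$, and that $\langle u_i,p+\beta U_k\rangle\ge0$ for $i>k$. Then there is a path of $N_k(m)$ bounces from $p$ to $p+\beta U_k$. Each has support contained in $[k]$, coefficients at most $\beta$, and gap $\beta d^{-3km}$. The first has support $[k]$.*

*Proof.* We use the following observation repeatedly. If $p+\beta U_k-q=\sum_{l\le k}\theta_lu_l$ with all $\theta_l\ge0$, then

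$$\langle u_i,q\rangle\ge a\sum_l\theta_l\ge\frac1d\sum_l\theta_l\qquad(i>k). \tag{9}$$

For $k=1$, add $\beta u_1$ in one step. By (9), this is a bounce with gap $\beta/d$.

Let $k\ge2$, and set $r_j:=(k-1)a\beta\lambda_k^{j-m}$ for $j=1,\dots,m$. Then $r_m<\beta$ and $\kappa_k\lambda_kr_m=\beta$. By Lemma 3.1(C), $r_1/d^2\ge\beta d^{-2m-1}\ge\beta d^{-3m}$.

First add $r_1v_k$. By (9), this is a bounce with support $[k]$ and gap $r_1/d$. Then, for $j=1,\dots,m$, do the following from the point $p+r_jv_k$, whose first $k-1$ heights vanish.

1. Use the induction hypothesis to add $\kappa_k(\lambda_k-1)r_jU_{k-1}$, noting that $\kappa_k(\lambda_k-1)r_j\ge r_1/d^2$. The endpoint is $p+r_ju_k+\kappa_k\lambda_kr_jU_{k-1}$. By Lemma 3.1(B), its $k$-th height is zero, and its first $k-1$ heights equal $a(\lambda_k-1)r_j\ge r_1/d^2$. Its remaining heights are nonnegative by (9), so the hypothesis applies.
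2. If $j<m$, add $(\lambda_k-1)r_ju_k$ and arrive at $p+r_{j+1}v_k$. If $j=m$, add $(\beta-r_m)u_k$ and arrive at $p+\beta U_k$. In both cases the coefficient is at least $r_1/d$, by Lemma 3.1(C). By item 1 and (9), the step is a bounce with support $\{k\}$ and gap $r_1/d^2$.

The path has $N_k(m)$ steps, each with gap $(r_1/d^2)\,d^{-3(k-1)m}\ge\beta d^{-3km}$. For each $i\le k$, the coefficients of $u_i$ are nonnegative and sum to $\beta$, so none exceeds $\beta$. ∎

### B.2 The Skeleton

We treat two cases together. In the *logistic case*, $(\eta_t)$ is as in Theorem 4.1, so there are $\alpha>0$ and $M\ge1$ with

$$\eta_t\ge\frac{\eta_0}M\exp\big(\alpha t^{1/(d-1)}\big)\qquad\text{for all }t. \tag{10}$$

In the *exponential case*, the loss is exponential and $\eta_t\equiv1$.

Write $v,\kappa,\lambda$ for $v_d,\kappa_d,\lambda_d$, and note that $\kappa\lambda>1$. Set

$$\mu:=\frac{\log\lambda}{3d\log d},\qquad x^\circ:=U_d+2(\kappa\lambda-1)U_{d-1}.$$

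By Lemma 3.1(D), we can fix $a$ so close to $1/(d-1)$ that $\lambda\le3/2$, that $\|x^\circ\|<1$, and that in the logistic case

$$\lambda-1\le\frac1{14M},\qquad36\,d\log(d)\,\mu^{1/(d-1)}\le\alpha. \tag{11}$$

Then $\kappa>2/3$ and $\mu<1$. From now on, constants may depend on $d$, $a$ and the schedule, but not on $t$ or $\Lambda$.

**The first step.** Let $s_0:=2\lambda\eta_0g(0)$ and

$$p_1:=\eta_0g(0)(x^\circ+U_d)=\frac{s_0}\lambda\big(v+\kappa(\lambda-1)U_{d-1}\big).$$

By Lemma 3.1(B), one bounce with support $\{d\}$ leads to $p_2:=s_0v$.

**Epochs.** Epoch $j\ge0$ starts at time $T_j$ at the point $s_jv$, where $T_0:=2$. Let $m_j:=1+\lfloor\mu j\rfloor$. Given a number $H_j\ge(\lambda-1)s_j$ specified below, put $s_j':=s_j+H_j$. The epoch has four parts.

1. Add $\kappa H_jU_{d-1}$ in one step.
2. Add $H_ju_d$ in one step, arriving at $s_j'v$.
3. Add $\kappa(\lambda-1)s_j'U_{d-1}$ along the path of Lemma B.1, with $k=d-1$ and $m=m_j$. The lemma applies because the endpoint has $d$-th height zero.
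4. Add $(\lambda-1)s_j'u_d$ in one step, arriving at $s_{j+1}v$ with $s_{j+1}:=\lambda s_j'\ge\lambda^2s_j$.

This defines the skeleton $(p_t)_{t\ge1}$. Let $j(t)$ be the epoch containing time $t$, with $j(1):=0$.

The epoch lengths $T_{j+1}-T_j=3+N_{d-1}(m_j)$ do not depend on the numbers $H_j$. Since $\mu(j+1)/2\le m_j\le j+1$,

$$T_j\ge\frac{(\mu/2)^{d-2}j^{d-1}}{d-1},\qquad T_{j+1}\le C(1+j)^{d-1},\qquad j(t)=\Theta(t^{1/(d-1)}). \tag{12}$$

**The choice of $H_j$.** In an *ordinary* epoch, $H_j:=(\lambda-1)s_j$. In the exponential case, all epochs are ordinary.

In the logistic case, (12) gives $\mu j\le4(\mu T_j)^{1/(d-1)}$. By (11), it follows that $3j\log\lambda\le\alpha T_j^{1/(d-1)}$. So by (10),

$$q_j:=\eta_{T_j}\lambda^{-2j}\ge\eta_0\lambda^j/M\longrightarrow\infty. \tag{13}$$

Declare $j$ a *spike epoch* if

$$q_j=\min_{l\ge j}q_l,\qquad\eta_{T_j+1}\le\eta_{T_j}/\sqrt\kappa,\qquad s_j\le\eta_{T_j}. \tag{14}$$

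In that case set $H_j:=\eta_{T_j+1}\ge s_j$, and call part 2 of the epoch a *spike*. All other epochs are ordinary.

**Lemma B.2** (Properties of the skeleton). *There are $c_0>0$ and a ball $\mathcal N$ centered at $x^\circ$ such that the following hold with $\delta_t:=c_0\lambda^{j(t)}$.*

- (A) *Every step $t\ge1$ other than a spike is a bounce with gap $\delta_t$. Its coefficients are at most $\eta_t-\delta_t$ in the logistic case, and at most $C\lambda^{2j(t)}$ in the exponential case.*
- (B) *In the logistic case there are infinitely many spikes. At a spike, $p_{t+1}=p_t+\eta_tu_d$, the first $d-1$ heights of $p_t$ are at least $\delta_t$, and $\langle u_d,p_t\rangle\le-\eta_t/3\le-\delta_t$.*
- (C) *Every $x\in\mathcal N$ satisfies $\|x\|\le1$, $\langle x,U_d\rangle>\langle u_1,U_d\rangle$, and $\langle x,p_t\rangle\ge\delta_t$ for all $t\ge1$.*

*Proof.* We decrease $c_0$ as needed. Throughout, $s_j\ge s_0\lambda^{2j}$.

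**Gaps.** By Lemma 3.1(A) and (B), parts 1 and 4, and part 2 of an ordinary epoch, are bounces with gap $cs_j$. The bounces in part 3 have gap

$$\kappa(\lambda-1)s_j'\,d^{-3(d-1)m_j}\ge cs_j\,d^{-3d\mu j}=cs_j\lambda^{-j}\ge c_0\lambda^j.$$

**Coefficients.** Apart from part 1 of a spike epoch, every bounce in epoch $j$ has coefficients at most $(\lambda-1)s_{j+1}$. This settles the exponential case, where $s_j=s_0\lambda^{2j}$.

In the logistic case, let $\sigma_j:=s_j\lambda^{-2j}$. An ordinary epoch leaves this number unchanged. For a spike epoch $i$, (14) gives $\sigma_{i+1}\le3q_i\le3q_j$ for all $j\ge i$. Also $\sigma_0=\lambda\eta_0\le3Mq_j$ by (13). Hence $\sigma_{j+1}\le3Mq_j$ for every $j$. By (11),

$$(\lambda-1)s_{j+1}\le3M\lambda^2(\lambda-1)\eta_{T_j}\le\eta_{T_j}/2.$$

Part 1 of a spike epoch has coefficients $\kappa H_j\le\sqrt\kappa\,\eta_{T_j}$. The bounce at time $1$ has coefficient $(\lambda-1)\eta_0\le\eta_1/2$. So every bounce coefficient $\beta$ at time $t$ is at most $\sqrt\kappa\,\eta_t$. It follows that $\eta_t-\beta\ge(1-\sqrt\kappa)\beta$, which is at least $\delta_t$ after decreasing $c_0$. This proves (A).

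**Spikes.** Suppose there were finitely many spikes. Then $\sigma_j$ would be eventually constant, so by (13) the third condition in (14) would hold for all large $j$. The second holds for all large $j$ by regularity. The first holds infinitely often because $q_j\to\infty$. This is a contradiction.

At a spike, $H_j=\eta_t\ge s_j$. By Lemma 3.1(B), the first $d-1$ heights equal $a\eta_t$, and the last is $((\lambda-1)s_j-\eta_t)/\lambda\le-\eta_t/3$. This proves (B).

**The extra sample.** We have $x^\circ=v+(2\kappa\lambda-1-\kappa)U_{d-1}$, where the last coefficient is positive. So $x^\circ$ has strictly positive inner products with $v,u_1,\dots,u_{d-1}$. Every $p_t$ is a nonnegative combination of these vectors in which $v$ has coefficient at least $s_{j(t)}/\lambda$. In addition, $\|x^\circ\|<1$ and $\langle x^\circ,U_d\rangle\ge d\langle u_1,U_d\rangle>0$. Hence (C) holds on a small enough ball. ∎

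### B.3 From the Skeleton to GD

Let $x_i:=u_i$ for $i\in[d]$. The extra sample is denoted by $x_0$.

**Lemma B.3** (GD follows the skeleton). *For every sufficiently large $\Lambda$ there is $x_0\in\mathcal N$ with the following property. GD on $(x_0,\dots,x_d)$ with $w_0=0$ and stepsizes $\Lambda\eta_t$ satisfies $w_t=\Lambda(p_t+e_t)$ for all $t\ge1$, where*

$$\|e_t\|\le\frac C\Lambda(1+j(t))^{2d-2}\le\frac{\delta_t}2.$$

*Moreover, if step $t$ is a bounce with coefficients $(\beta_{t,i})_{i\in I_t}$, then $|\eta_tg(\langle u_i,w_t\rangle)-\beta_{t,i}|\le\delta_t/2$ for $i\in I_t$.*

*Proof.* We solve for the whole error sequence at once, as in the Lyapunov–Perron method. For a small constant $\epsilon\in(0,1/2]$, let

$$\mathcal K:=\{e=(e_t)_{t\ge1}:\ \|e_t\|\le\epsilon\delta_t\text{ for all }t\}.$$

This set is convex, and it is compact in the product topology. For $e\in\mathcal K$, set $x_0:=x^\circ+e_1/(\eta_0g(0))$, which lies in $\mathcal N$ when $\epsilon$ is small. With this choice, the first GD step gives $w_1=\Lambda(p_1+e_1)$.

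**Step 1: the untied samples.** At a spike, set $I_t:=\emptyset$. Define

$$R_t(e):=\eta_t\sum_{i\in\{0,\dots,d\}\setminus I_t}g\big(\Lambda\langle x_i,p_t+e_t\rangle\big)x_i-\mathbb 1\{t\text{ is a spike}\}\,\eta_tu_d.$$

By Lemma B.2, each inner product here is at least $\delta_t/2$. The only exception is $i=d$ at a spike, where it is at most $-\delta_t/2$. We have $g(z)\le e^{-z}$, and $1-g(z)\le e^z$ for the logistic loss. So $\|R_t\|\le(d+1)\eta_te^{-\Lambda\delta_t/2}$.

Regularity and (12) give $|\log\eta_t|\le Ct\le C(1+j(t))^{d-1}$, while $\delta_t$ grows exponentially in $j(t)$. Hence, for large $\Lambda$,

$$\|R_t(e)\|\le(d+1)e^{-\Lambda c_0/4}\le1/\Lambda\qquad\text{for all }t\ge1,\ e\in\mathcal K.$$

**Step 2: a backward equation.** Since $\langle u_i,p_t\rangle=0$ for $i\in I_t$, the GD update at time $t$ holds if and only if

$$e_{t+1}-e_t-R_t=\sum_{i\in I_t}\big(\eta_tg(\Lambda\langle u_i,e_t\rangle)-\beta_{t,i}\big)u_i. \tag{15}$$

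Let $P_t$ be the orthogonal projection onto $\{u_i:i\in I_t\}^\perp$. Let $(f_{t,i})_{i\in I_t}$ be the basis dual to $(u_i)_{i\in I_t}$ within their span. There are finitely many possible supports, so $\|f_{t,i}\|\le C$. Put

$$\tilde\beta_{t,i}(e):=\beta_{t,i}+\langle f_{t,i},\,e_{t+1}-e_t-R_t(e)\rangle.$$

Since $\delta_{t+1}\le\lambda\delta_t$, taking $\epsilon$ small and then $\Lambda$ large ensures that $|\tilde\beta_{t,i}-\beta_{t,i}|\le\delta_t/2$ on $\mathcal K$.

We have $g^{-1}(\tilde\beta/\eta_t)=\log((\eta_t-\tilde\beta)/\tilde\beta)$ in the logistic case, and $g^{-1}(\tilde\beta/\eta_t)=-\log\tilde\beta$ in the exponential case. By Lemma B.2(A), this quantity is well defined at $\tilde\beta=\tilde\beta_{t,i}$ and has absolute value at most $Ct$. Therefore

$$\xi_t(e):=-P_tR_t(e)+\frac1\Lambda\sum_{i\in I_t}g^{-1}\big(\tilde\beta_{t,i}(e)/\eta_t\big)f_{t,i}$$

is continuous on $\mathcal K$ and satisfies $\|\xi_t\|\le Ct/\Lambda$. Equation (15) follows from

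$$e_t=P_te_{t+1}+\xi_t(e). \tag{16}$$

Indeed, applying $P_t$ to (16) shows that the left side of (15) lies in the span of $(u_i)_{i\in I_t}$. Its coefficients there are $\tilde\beta_{t,i}-\beta_{t,i}$ by definition. Pairing (16) with $u_i$ for $i\in I_t$ gives $\eta_tg(\Lambda\langle u_i,e_t\rangle)=\tilde\beta_{t,i}$.

**Step 3: contraction over an epoch.** Let $Q$ be the orthogonal projection onto the line through $v$, and let $Q'$ be the one onto $u_d^\perp$. The first step of part 3 has $P_t=Q$. The other steps of part 3 have $I_t\subseteq[d-1]$, so $QP_t=Q$. Part 4 has $P_t=Q'$. The product over parts 3 and 4, with time increasing from left to right, is therefore $QQ'$. By Lemma 3.1(A),

$$\|QQ'\|^2=1-\frac{\langle u_d,v\rangle^2}{\|v\|^2}=\frac1\lambda.$$

All other factors have norm at most one. So for $s\ge t$, with the empty product equal to the identity,

$$\|P_tP_{t+1}\cdots P_{s-1}\|\le\lambda^{-(j(s)-j(t)-1)/2}.$$

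**Step 4: a fixed point.** Define

$$\Gamma(e)_t:=\sum_{s\ge t}P_t\cdots P_{s-1}\,\xi_s(e).$$

Group the terms by epoch and use (12). With $j=j(t)$, this gives

$$\|\Gamma(e)_t\|\le\frac C\Lambda\sum_{l\ge j}\lambda^{-(l-j-1)/2}\,T_{l+1}^2\le\frac C\Lambda(1+j)^{2d-2}.$$

For large $\Lambda$, the right side is at most $\epsilon c_0\lambda^j$ for every $j$. So $\Gamma$ maps $\mathcal K$ into itself. Each series converges uniformly on $\mathcal K$, so $\Gamma$ is continuous.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\Gamma$ satisfies (16) for every $t$. It therefore gives a GD trajectory with all the stated bounds. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 4.1

Take the dataset of Lemma B.3 in the logistic case. It lies in the unit ball. The samples $u_1,\dots,u_d$ have the same positive inner product with $U_d$, and $x_0$ has a larger one by Lemma B.2(C). Every unit vector $w$ satisfies $\min_{i\in[d]}\langle u_i,w\rangle\le\|U_d\|/d$, with equality at $U_d/\|U_d\|$. So $w_*=U_d/\|U_d\|$, $\gamma=\|U_d\|/d$ and $\mathcal S=[d]$. Assumptions 1 and 2 follow.

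At each of the infinitely many spikes,

$$L(w_t)\ge-\langle u_d,w_t\rangle\ge\Lambda(\eta_t/3-\delta_t/2)\ge\Lambda\eta_t/6.$$

This proves (A).

Lemma B.2(C) gives $\|p_t\|\ge\delta_t$, and Lemma B.3 gives $\|e_t\|=o(\delta_t)$. Hence $w_t/\|w_t\|-p_t/\|p_t\|\to0$. Every $p_t$ has a nonpositive height, which proves (B). In every epoch, the skeleton visits the ray through $v$ and the different ray through $v+\kappa(\lambda-1)U_{d-1}$. This proves (C). The last statement is the rescaling described in Section 3. ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

If $\inf_tB_t>0$, then Lemmas A.2 and A.3 give $\log\eta_T\ge cT^{1/(d-1)}$ for all large $T$. This contradicts (1). So $\liminf_tB_t=0$, and Lemma A.1 proves the theorem.

Since $\eta_t\ge\eta_0$, the limit inferior in (1) is never negative. Every regular schedule is therefore covered by either Theorem 4.1 or Theorem 4.2, which proves the corollary. ∎

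### C.3 Proof of Proposition 4.4

Let $y_t:=u_1$ for even $t$, and $y_t:=u_2$ for odd $t$. Put

$$p_t:=\frac{\rho^t(y_t+\rho y_{t+1})}{\rho^2-1},\qquad c:=\frac{a\rho-1}{3(\rho^2-1)}>0.$$

Then $p_{t+1}=p_t+\rho^ty_t$, $\langle y_t,p_t\rangle=-3c\rho^t$ and $\langle y_{t+1},p_t\rangle\ge3c\rho^t$.

Write $e_t:=w_t/\Lambda-p_t$. If $\|e_t\|\le2c$, then $\langle y_t,w_t\rangle\le-\Lambda c\rho^t$ and $\langle y_{t+1},w_t\rangle\ge\Lambda c\rho^t$. Consequently,

$$\|e_{t+1}-e_t\|\le2\rho^t\exp(-\Lambda c\rho^t).$$

For large $\Lambda$, these bounds sum to at most $c$. By induction, $\|e_0\|<c$ implies that $\|e_t\|\le2c$ and $L(w_t)\ge\Lambda c\rho^t$ for all $t$. ∎

### C.4 Proof of Theorem 4.5

For (A), let $\eta$ be the stepsize. If $\liminf_tB_t=0$, apply Lemma A.1. Otherwise, Lemma A.3 gives $A_T\ge\exp(cT^{1/(d-1)})$ for large $T$. After decreasing $c$, the two bounds follow from (3) and from $A_T=\eta\sum_{t<T}L(w_t)$.

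For (B), use Lemma B.3 in the exponential case, where the stepsize is $\Lambda$. The assumptions are verified as in Appendix C.1. Every step is a bounce, and $\ell=g$. So Lemmas B.2 and B.3 give

$$c_0\lambda^{j(t)}/2\le L(w_t)\le C\lambda^{2j(t)}.$$

Since $\delta_t\le\|p_t\|\le d\,s_{j(t)+1}$, the same bounds hold for $\|w_t\|/\Lambda$. Finally, $j(t)=\Theta(t^{1/(d-1)})$ by (12). ∎
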